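# A Direct Proof of the Convergence of On-Line Gradient Methods for Two-Layer Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the weak convergence, strong convergence and rate theorems of Li, Wu and Zhang for the on-line gradient method with linearly independent inputs. The usual recursive estimate of the movement of the weights within a training cycle is not needed. The hypotheses are weaker than the original ones, the whole original range of step sizes is covered, and the rate is at least as good.

**Key words:** on-line gradient method; incremental gradient method; feedforward neural network; convergence.

**Classification:** MSC(2020) 68T07, 90C30

## 1. Introduction

The on-line gradient method (OGM), also called the incremental gradient method, corrects the weights of a network after each training example. Wu and Xu studied its convergence for the square error (see [2]). Li, Wu and Zhang [1] treated general energy functions, with linearly independent inputs and a constant step size. Their convergence theorems rest on five lemmas and three preliminary theorems. Convergence for small steps can also be reached through the growth condition of Solodov [3] and Tseng [4], which linear independence implies. The shortest arguments we know along that route are those of Nguyen et al. [5] and Fan, Thrampoulidis and Schmidt [6].

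The central step in [1], [5] and [6] is to control the movement of the weights within a cycle by the gradients at its start. Since each step depends on the previous ones, this takes an induction, or an inequality with the unknown on both sides and a step size restriction of its own. We remove this step. The steps of one cycle point in linearly independent directions, so *every intermediate displacement is a fixed linear projection of the net displacement of the cycle*. One application of Taylor's formula then gives the same kind of descent inequality as for ordinary gradient descent.

Comparison with the net displacement has precedents. It is standard for cyclic coordinate descent, where the steps are orthogonal [7]. The ratio of net to intermediate displacements also appears in a step size rule of Moriyama, Yamashita and Fukushima; see [8, Section 3], where it is estimated by induction. The point here is that linear independence bounds this ratio outright.

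Section 2 sets up the problem and proves the descent inequality. Section 3 deduces the three convergence theorems. Section 4, on which those proofs do not depend, checks that our statements contain those of [1], constants included.

## 2. Preliminary Theorems

Let $\xi^1,\dots,\xi^J\in R^n$ be the training inputs. The energy of a weight vector $\omega\in R^n$ and its gradient are

$$E(\omega)=\sum_{j=1}^J E_j(\omega\cdot\xi^j),\qquad E'(\omega)=\sum_{j=1}^J G_j(\omega),\qquad G_j(\omega)=E_j'(\omega\cdot\xi^j)\,\xi^j. \tag{2.1}$$

The activation function and the $j$-th desired output are absorbed into $E_j$. Put $G_{j+J}=G_j$. Starting from any $\omega^0$, OGM with step size $\eta>0$ is

$$\omega^{i}=\omega^{i-1}-\eta\,G_i(\omega^{i-1}),\qquad i=1,2,\dots. \tag{2.2}$$

We use the Euclidean norm and the following assumptions.

**(B1)** The vectors $\xi^1,\dots,\xi^J$ are linearly independent.

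**(B2′)** Each $E_j:R\to[0,\infty)$ is twice differentiable, and $E_j''$ is bounded.

**(B3)** For some $B_2\ge B_1>0$ and all $y,\omega\in R^n$, we have $B_1\|y\|^2\le y^TE''(\omega)y\le B_2\|y\|^2$.

Set

$$L=\max_j\Big(\|\xi^j\|^2\sup_x|E_j''(x)|\Big),\qquad B=\sup_\omega\|E''(\omega)\|\le JL.$$

By (B2′), each $G_j$ is $L$-Lipschitz, $E'$ is $B$-Lipschitz, and Taylor's formula gives

$$|E(\omega+h)-E(\omega)-E'(\omega)\cdot h|\le \tfrac12B\|h\|^2. \tag{2.3}$$

By (B1), deleting a given set of terms from $\sum_j c_j\xi^j$ is a well-defined linear map on the span of the inputs. Let $\tau$ be the largest norm of these finitely many maps, so that

$$\Big\|\sum_{j\in S}c_j\xi^j\Big\|\le\tau\Big\|\sum_{j=1}^Jc_j\xi^j\Big\|\qquad\text{for all } S\subseteq\{1,\dots,J\},\ c\in R^J. \tag{2.4}$$

Our only condition on the step size is

$$K\eta<1,\qquad\text{where } K=(J-1)L\tau+\tfrac12B. \tag{2.5}$$

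**Theorem 2.1** *Under (B1), (B2′) and (2.5), for every $i\ge0$,*

$$E(\omega^{i+J})\le E(\omega^i)-\eta(1-K\eta)\|E'(\omega^i)\|^2. \tag{2.6}$$

**Proof** We compare the true gradient with the sum of the gradients actually used:

$$u=E'(\omega^i)=\sum_{k=1}^JG_{i+k}(\omega^i),\qquad p=\sum_{k=1}^JG_{i+k}(\omega^{i+k-1}).$$

The sum $p$ consists of one multiple of each $\xi^j$, and for $0\le k\le J$ the vector $\omega^{i+k}-\omega^i$ is $-\eta$ times its $k$-th partial sum. Hence $\|\omega^{i+k}-\omega^i\|\le\eta\tau\|p\|$ by (2.4). The first terms of $u$ and $p$ coincide, so

$$\|u-p\|\le (J-1)L\tau\eta\,\|p\|.$$

Let $v$ be the longer of $u$ and $p$. Then

$$u\cdot p\ge\|v\|^2-\|v\|\,\|u-p\|\ge\big(1-(J-1)L\tau\eta\big)\|v\|^2 .$$

Since $\omega^{i+J}=\omega^i-\eta p$, (2.3) yields

$$E(\omega^{i+J})-E(\omega^i)\le-\eta\,u\cdot p+\tfrac12B\eta^2\|p\|^2\le-\eta(1-K\eta)\|v\|^2,$$

and $\|v\|\ge\|u\|$. □

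## 3. Convergence Theorems

Throughout this section, $\{\omega^i\}$ is the sequence (2.2).

**Theorem 3.1** (weak convergence) *Under (B1), (B2′) and (2.5), there is a number $E^*\ge0$ with*

$$\lim_{i\to\infty}E(\omega^i)=E^*,\qquad\lim_{i\to\infty}\|E'(\omega^i)\|=0. \tag{3.1}$$

*Every limit point $\bar\omega$ of $\{\omega^i\}$ satisfies $E'(\bar\omega)=0$.*

**Proof** By (2.6), the nonnegative numbers $E(\omega^{mJ})$ decrease to a limit $E^*$, and therefore $E'(\omega^{mJ})\to0$. So (3.1) holds along $i=mJ$.

A single step is $-\eta$ times one term of the sum $E'(\omega^i)$, so (2.4) gives $\|\omega^{i+1}-\omega^i\|\le\eta\tau\|E'(\omega^i)\|$. By (2.3) and the Lipschitz continuity of $E'$, both limits therefore pass from the indices $mJ+j$ to the indices $mJ+j+1$. Taking $j=0,\dots,J-2$ proves (3.1). The last assertion follows from the continuity of $E'$. □

**Theorem 3.2** (strong convergence) *If (B3) also holds, then $E$ has a unique minimum point $\omega^*$, and $\omega^i\to\omega^*$.*

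**Proof** Taylor's formula and (B3) give

$$\tfrac12B_1\|h\|^2\le E(\omega+h)-E(\omega)-E'(\omega)\cdot h\le\tfrac12B_2\|h\|^2. \tag{3.2}$$

Thus $E$ tends to infinity at infinity and has a minimum point $\omega^*$. Applying (3.2) at $\omega^*$, where the gradient vanishes, we get

$$\tfrac12B_1\|\omega-\omega^*\|^2\le E(\omega)-E(\omega^*)\le\tfrac12B_2\|\omega-\omega^*\|^2, \tag{3.3}$$

so $\omega^*$ is unique. The lower bound in (3.2), with $h=\omega^*-\omega$, gives

$$E(\omega)-E(\omega^*)\le\|E'(\omega)\|\,\|h\|-\tfrac12B_1\|h\|^2\le\frac{\|E'(\omega)\|^2}{2B_1}. \tag{3.4}$$

Hence $B_1\|\omega^i-\omega^*\|\le\|E'(\omega^i)\|\to0$. □

The rate follows by Polyak's argument for gradient descent [9]. Put

$$\rho=1-2B_1\eta(1-K\eta).$$

Since $B_1\le B\le 2K$ and $4K\eta(1-K\eta)\le1$, we have $0\le\rho<1$.

**Theorem 3.3** (rate of convergence) *Under the hypotheses of Theorem 3.2, for all $j,m\ge0$,*

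$$0\le E(\omega^{mJ+j})-E(\omega^*)\le\rho^m\big(E(\omega^j)-E(\omega^*)\big),$$

$$\|\omega^{mJ+j}-\omega^*\|\le(B_2/B_1)^{1/2}\rho^{m/2}\|\omega^j-\omega^*\|.$$

**Proof** By (2.6) and (3.4), $E(\omega^{i+J})-E(\omega^*)\le\rho\,\big(E(\omega^i)-E(\omega^*)\big)$ for every $i$. Iterating gives the first estimate, and (3.3) converts it into the second. □

**Remark 1** Theorems 3.1 and 3.2 use (2.6) only for $i=mJ$. They therefore hold, with the same proofs, when the examples are reordered arbitrarily in each cycle.

## 4. Applications of Convergence Theorems

We first recover Theorems 3.1–3.3 of [1]. Conditions (B1) and (B3) are the same as there. Condition (B2) of [1] is (B2′) together with boundedness of the $E_j'$. It remains to compare step sizes and rates, for which we recall how the constants of [1] are defined.

The number $\alpha\in(0,1/J]$ is chosen so that

$$\Big\|\sum_jc_j\xi^j\Big\|^2\ge\alpha\sum_j\|c_j\xi^j\|^2\qquad\text{for all }c\in R^J. \tag{4.1}$$

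Write $\kappa=(J/\alpha)^{1/2}\ge J$, $M_0=\max_j\|\xi^j\|$ and $M_2=\max_j\sup|E_j''|$. The constants constructed in Theorems 2.1 and 2.3 of [1] are

$$\gamma=\big(C+\tfrac12D^2M_0^2M_2J\big)J,\qquad\mu=C\kappa,\qquad\nu=D\kappa.$$

Here $C$ and $D$ denote the positive constants of Lemmas 2.3 and 2.4 there. Of $C$ we use only its sign, and $D$ is a number such that, for every initial weight and every $m$,

$$\|\omega^{(m+1)J}-\omega^{mJ}\|\le D\eta\sum_{j=1}^J\|G_j(\omega^{mJ})\|. \tag{4.2}$$

All three theorems of [1] assume $\eta<\alpha/\gamma$. The rate theorem imposes further restrictions, including $\lambda>0$, and has $q$ in place of $\rho$, where

$$\lambda=1-\big(\mu+\tfrac12\nu^2B_2\big)\eta,\qquad q=1-\frac{2B_1^2}{B_2}\lambda\eta.$$

**Proposition 4.1** *Under (B1) and (B2′), we have $K\le\gamma/\alpha$, so $\eta<\alpha/\gamma$ implies (2.5). If in addition (B3) holds and $\lambda>0$, then $\rho\le q$. Consequently Theorems 3.1–3.3 imply the corresponding theorems of [1].*

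**Proof** If all the $E_j$ are constant, then $K=0$ and (B3) fails, so there is nothing to prove. Otherwise we first note that $D\ge1$. Let $k\le J$ be the last index with $E_k$ nonconstant, and fix $x$ with $E_k'(x)\ne0$. Each $E_j$ is bounded below, so $\inf|E_j'|=0$. By (B1) there is thus a sequence of initial weights with $\omega^0\cdot\xi^k=x$ and $G_j(\omega^0)\to0$ for $j<k$. Along it, the $k$-th step of the first cycle tends to $-\eta E_k'(x)\xi^k$ and the other steps tend to zero. Passing to the limit in (4.2) with $m=0$ gives $D\ge1$.

Next let $z=\sum_jc_j\xi^j$ and $y=\sum_{j\in S}c_j\xi^j$. By the Cauchy–Schwarz inequality and (4.1),

$$\|2y-z\|\le\sum_j\|c_j\xi^j\|\le\kappa\|z\|.$$

Hence $2\tau\le\kappa+1$. Since $J\le\kappa$, it follows that

$$2K\le(\kappa^2-1)L+B\le\kappa^2\max\{L,B\}. \tag{4.3}$$

As $\max\{L,B\}\le JM_0^2M_2$, we obtain $K\le J^2M_0^2M_2/(2\alpha)\le\gamma/\alpha$.

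Now assume (B3), so that $B\le B_2$. In the identity

$$y^TE''(\omega)y=\sum_lE_l''(\omega\cdot\xi^l)(y\cdot\xi^l)^2,$$

take $y$ with $y\cdot\xi^j=1$ and $y\cdot\xi^l=0$ for $l\ne j$. This shows that every $E_j''$ is nonnegative. Taking $y=\xi^j$ then gives $\|\xi^j\|^2E_j''\le B_2$, so $L\le B_2$. By (4.3), $K\le\frac12\kappa^2B_2\le\frac12\nu^2B_2$. Therefore $1-K\eta\ge\lambda>0$, and $\rho\le1-2B_1\lambda\eta\le q$. □

**Remark 2** One may instead read $\gamma$ as any number for which inequality (2.13) of [1] is assumed to hold. Together with (4.1), that assumption already gives (2.6) for $i=mJ$, with $\gamma/\alpha$ in place of $K$. The proofs of Theorems 3.1 and 3.2 then apply unchanged.

Theorem 3.1 thus covers every combination of activation and energy function admitted in [1]. For the other two theorems, dropping the bound on $E_j'$ is essential. Condition (B2) makes $E'$ bounded, whereas (B3) forces $\|E'(\omega)\|\ge B_1\|\omega-\omega^*\|$. So (B2) and (B3), as printed in [1], cannot hold together.

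Conditions (B2′) and (B3) are compatible. They hold, for example, for the linear unit with square error,

$$E_j(x)=\tfrac12(O^j-x)^2,$$

where $O^j$ is the desired output, whenever the inputs form a basis of $R^n$. For $J=n=1$ and $\xi^1=1$, condition (2.5) reads $\eta<2$ and $\rho=(1-\eta)^2$. These are the exact range of convergence and the exact rate in that case.
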